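# A Short Convergence Proof for the Bregman-style Partially Symmetric ADMM under a Corrected Parameter Condition

Claude

*Autonomous unpublished manuscript*

**Abstract** We give a short, self-contained proof of the convergence theorem of Liu, Jian and Ma for their Bregman-style partially symmetric alternating direction method of multipliers (ADMM). One of their parameter conditions contains a sign error, and an exact two-cycle shows that the theorem is false as printed. With that sign corrected, we obtain their global convergence, finite-length and rate results. It suffices that the iterates have one cluster point and that the objective, with the constraint eliminated, has the Kurdyka-Łojasiewicz property there, with an exponent for the rates. Their boundedness and potential-function hypotheses imply these conditions. The proof uses one quadratic lower bound and one telescoping inequality.

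**Keywords** nonconvex optimization; multi-block ADMM; Bregman distance; Kurdyka-Łojasiewicz property; convergence rate

**2000 MR Subject Classification** 90C26; 90C30

## 1 Introduction

Let $f_i:\mathbb R^{n_i}\to\mathbb R\cup\{+\infty\}$ be proper and lower semicontinuous, and let $g:\mathbb R^p\to\mathbb R$ be continuously differentiable. No convexity is assumed. The problem is

$$\min\ \sum_{i=1}^m f_i(x_i)+g(y)\qquad\text{s.t.}\quad Ax+y=b,$$

where $x=(x_1,\dots,x_m)$ and $Ax=\sum_{i=1}^mA_ix_i$. With $w=(x,y,\lambda)$, its augmented Lagrangian and its reduced objective are

$$\begin{aligned}
\mathcal L_\beta(w)&=\sum_{i=1}^m f_i(x_i)+g(y)-\langle\lambda,Ax+y-b\rangle+\frac\beta2\|Ax+y-b\|^2,\\
F(x)&=\sum_{i=1}^m f_i(x_i)+g(b-Ax).
\end{aligned}$$

Li and Pong [5], Wang, Cao and Xu [12] and Yashtini [14] analyzed proximal and Bregman versions of ADMM for problems of this kind. Such analyses follow the scheme of [2, 3]. One finds a decreasing potential function, bounds its subgradients by recent steps, and applies the Kurdyka-Łojasiewicz (KL) inequality to it. As that inequality is local, one either traps the iterates in a ball by induction [2] or makes the inequality uniform over the cluster set [3].

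Some recent work applies the KL inequality to the objective itself. Qiu et al. [10] treat methods with approximate descent. Xu, Li and Pong [13] use decreasing surrogate values for a weakly convex function, with errors that decay at prescribed rates. Lin et al. [7] prove convergence of two-block ADMM from a KL exponent of the objective at one cluster point, under prox-regularity and subtransversality. The hypotheses of [7, 13] do not cover arbitrary lower semicontinuous $f_i$.

Our subject is the Bregman-style partially symmetric ADMM (BPSADMM) of Liu, Jian and Ma [8]. We count $y$ as block $m+1$, writing $x_{m+1}=y$ and $A_{m+1}=I$. The symbols $x$ and $A$ still refer to the first $m$ blocks. Each block has a differentiable convex kernel $\phi_i$, with Bregman distance

$$\triangle_{\phi_i}(u,v)=\phi_i(u)-\phi_i(v)-\langle\nabla\phi_i(v),u-v\rangle.$$

To *update block $i$* in iteration $k$ is to choose a global minimizer $x_i^k$ of $\mathcal L_\beta+\triangle_{\phi_i}(\cdot,x_i^{k-1})$ with respect to $x_i$, with the other blocks and the multiplier held at their latest values. As in [8], these minimizers are assumed to exist.

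**Step 0.** Fix $j\in\{0,\dots,m\}$, $\beta>0$, $r,s\in\mathbb R$, and $w^0$ with $\mathcal L_\beta(w^0)<+\infty$. For $k=1,2,\dots$, perform Steps 1–3.

**Step 1.** Update blocks $1,\dots,j$ in order, and set

$$P^k=\sum_{i=1}^jA_ix_i^k+\sum_{i=j+1}^{m+1}A_ix_i^{k-1}-b,\qquad \lambda^{k-\frac12}=\lambda^{k-1}-r\beta P^k.$$

**Step 2.** Update blocks $j+1,\dots,m$ in order.

**Step 3.** Update block $m+1$, and set

$$R^k=Ax^k+y^k-b,\qquad \lambda^k=\lambda^{k-\frac12}-s\beta R^k.$$

### 1.1 Main Contribution

The main theorem of [8], Theorem 2.4 there, states that under explicit parameter conditions a bounded BPSADMM sequence has finite length and converges to a critical point, provided a certain potential is a KL function.

**The printed statement needs a correction.** Condition (2.3) of [8] has $-L_{\hat\phi}^2$ where the calculation in that paper gives $+L_{\hat\phi}^2$. Section 4 disproves the printed version. We prove the corrected theorem with all other constants unchanged, together with the accompanying results on cluster points and rates.

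Lemma 2.1 below is the descent calculation of [8] in condensed form. The rest of the argument is shorter than the usual scheme for three reasons.

(i) One quadratic lower bound for $F$ gives the subgradient estimate, the value of $F$ at cluster points, and their criticality. No subgradient of the potential is computed along the iterates.

(ii) Summing three consecutive potential gaps gives a one-step inequality that telescopes directly and also yields the rates. There is no recurrence between successive step lengths to resolve.

(iii) A truncated distance to the cluster point, plus the telescoping term, is nonincreasing. This replaces both the trapping induction and the uniformized KL lemma.

Telescoping a concave function of the gap is Łojasiewicz's idea; see [1] for a discrete version and [4] for rates obtained from scalar recursions. The square root that we add to the desingularizing function reflects the known effect of a quadratic term on a KL exponent [6], and a similar term appears in [8, Lemma 3.2]. Assuming the KL property only for the objective is also not new, as noted above. We invoke no abstract convergence theorem and no lemma of [8].

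### 1.2 Notation and Elementary Results

Vector norms are Euclidean, and $\|A_i\|^2=\lambda_{\max}(A_i^\top A_i)$. We write $\Delta u^k=u^k-u^{k-1}$. Constants in $O(\cdot)$ do not depend on $k$.

The limiting subdifferential is denoted by $\partial$. We use three standard rules for proper lower semicontinuous functions [11, 8.8(c), 10.1, 10.5]:

- $\partial(h+q)=\partial h+\nabla q$ if $q$ is continuously differentiable;
- $0\in\partial h(u)$ if $u$ minimizes $h$;
- the subdifferential of a separable sum is the product of the subdifferentials.

Thus $w^*$ is a *critical point* of $\mathcal L_\beta$, meaning $0\in\partial\mathcal L_\beta(w^*)$, exactly when

$$A_i^\top\lambda^*\in\partial f_i(x_i^*)\ \ (i\le m),\qquad \lambda^*=\nabla g(y^*),\qquad Ax^*+y^*=b.\tag{1.1}$$

If $\phi$ is $\sigma$-strongly convex, then $\triangle_\phi(u,v)\ge\frac\sigma2\|u-v\|^2$. If $\nabla h$ is $L$-Lipschitz, then [9, Lemma 1.2.3]

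$$|h(u)-h(v)-\langle\nabla h(v),u-v\rangle|\le\tfrac L2\|u-v\|^2.\tag{1.2}$$

**Definition 1.1** (KL property [2, 3]). A proper lower semicontinuous function $h$ has the *KL property* at $u^*\in\operatorname{dom}\partial h$ if there are $\epsilon,\eta>0$ and a continuous concave function $\varphi:[0,\eta)\to[0,\infty)$, with $\varphi(0)=0$ and a continuous positive derivative on $(0,\eta)$, such that

$$\varphi'(h(u)-h(u^*))\operatorname{dist}(0,\partial h(u))\ge1$$

whenever $\|u-u^*\|<\epsilon$ and $0<h(u)-h(u^*)<\eta$. The property holds with *exponent* $\theta\in[0,1)$ if one can take $\varphi(t)=ct^{1-\theta}$ with $c>0$. A *KL function* has the KL property at every point of $\operatorname{dom}\partial h$.

### 1.3 Organization

Section 2 proves convergence, and Section 3 derives the rates. Section 4 gives the counterexample to the printed condition. Section 5 concludes.

## 2 Convergence Analysis

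**Assumption H.** (i) Each $f_i$ is proper and lower semicontinuous, and $\nabla g$ is $L_g$-Lipschitz.

(ii) $r+s>0$.

(iii) For $1\le i\le m+1$, the kernel $\phi_i$ is $\sigma_i$-strongly convex and has a Lipschitz gradient. We write $\ell$ for a Lipschitz constant of $\nabla\phi_{m+1}$, called $L_{\hat\phi}$ in [8].

(iv) Put $c_i=\beta|1-s|\,\|A_i\|$ for $i\le m$, and

$$c_{m+1}=L_g+\beta|1-s|+\ell,\qquad \kappa=\frac{m+2}{(r+s)\beta},\qquad \nu=\frac{(m+1-j)\beta|rs|}{r+s}.$$

The following numbers are positive:

$$\delta_i=\begin{cases}\sigma_i/2-\kappa c_i^2,&1\le i\le j,\\ \sigma_i/2-\kappa c_i^2-\nu\|A_i\|^2,&j<i\le m,\\ \sigma_i/2-\kappa(c_i^2+\ell^2)-\nu,&i=m+1.\end{cases}$$

These are conditions (2.1)–(2.3) of [8], except that $c_{m+1}^2-\ell^2$ is printed there in the last one. The potential function of [8] is

$$\hat{\mathcal L}_\beta(w,\hat y)=\mathcal L_\beta(w)+\delta_0\|y-\hat y\|^2,\qquad\delta_0=\kappa\ell^2>0.$$

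Throughout, $\{w^k\}$ is generated by BPSADMM, and

$$\delta=\min_{1\le i\le m+1}\delta_i,\qquad z^k=(x^k,y^k),\qquad e_k=\|\Delta z^k\|+\|\Delta z^{k-1}\|,\qquad V_k=\hat{\mathcal L}_\beta(w^k,y^{k-1}).$$

The values $V_k$ and $F(x^k)$ are finite for $k\ge1$.

**Lemma 2.1.** *Under Assumption H, for $k\ge2$,*

$$V_k\le V_{k-1}-\delta\|\Delta z^k\|^2\qquad\text{and}\qquad\Delta w^k=O(e_k).$$

*Proof.* The optimality condition for $y^k$ and the multiplier update in Step 3 give

$$\lambda^k=\nabla g(y^k)+(1-s)\beta R^k+\nabla\phi_{m+1}(y^k)-\nabla\phi_{m+1}(y^{k-1}),\qquad k\ge1.\tag{2.1}$$

Subtracting consecutive instances, we get

$$\|\Delta\lambda^k\|\le\sum_{i=1}^{m+1}c_i\|\Delta x_i^k\|+\ell\|\Delta y^{k-1}\|,\tag{2.2}$$

which proves the second claim.

Updating block $i$ lowers $\mathcal L_\beta$ by at least $\frac{\sigma_i}2\|\Delta x_i^k\|^2$. Since $\Delta\lambda^k=-\beta(rP^k+sR^k)$, the two multiplier updates together change it by

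$$r\beta\|P^k\|^2+s\beta\|R^k\|^2=\frac{\|\Delta\lambda^k\|^2}{(r+s)\beta}+\frac{rs\beta}{r+s}\|R^k-P^k\|^2.$$

Apply Cauchy–Schwarz to the $m+2$ terms in (2.2) and to the $m+1-j$ terms in $R^k-P^k=\sum_{i=j+1}^{m+1}A_i\Delta x_i^k$. This yields

$$\mathcal L_\beta(w^k)-\mathcal L_\beta(w^{k-1})\le-\sum_{i=1}^{m+1}\delta_i\|\Delta x_i^k\|^2-\delta_0\|\Delta y^k\|^2+\delta_0\|\Delta y^{k-1}\|^2,$$

and the first claim follows. □

**Lemma 2.2.** *Let Assumption H hold, and put $\mu^k=\nabla g(b-Ax^k)$. For $k\ge2$,*

$$R^k=O(e_k),\qquad\lambda^k-\mu^k=O(e_k),\qquad V_k-F(x^k)=O(e_k^2).\tag{2.3}$$

*Moreover, there are a constant $M$ and vectors $\xi^k=O(e_k)$ such that*

$$F(x)\ge F(x^k)+\langle\xi^k,x-x^k\rangle-M\|x-x^k\|^2\qquad\text{for all }x.\tag{2.4}$$

*In particular, $\xi^k\in\partial F(x^k)$.*

*Proof.* We have $(r+s)\beta R^k=r\beta(R^k-P^k)-\Delta\lambda^k=O(e_k)$. Since $b-Ax^k=y^k-R^k$, the second estimate follows from (2.1). Then (1.2) gives

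$$\begin{aligned}V_k-F(x^k)&=g(y^k)-g(y^k-R^k)-\langle\lambda^k,R^k\rangle+O(e_k^2)\\&=\langle\mu^k-\lambda^k,R^k\rangle+O(e_k^2)=O(e_k^2).\end{aligned}$$

For $i\le m$, the point $x_i^k$ minimizes $f_i+h_i$, where $h_i$ is the smooth part of its subproblem. The gradient of $h_i$ has a Lipschitz constant independent of $k$, and

$$\nabla h_i(x_i^k)=-A_i^\top\lambda'+\beta A_i^\top\Big(R^k-\sum_{q=i+1}^{m+1}A_q\Delta x_q^k\Big)+\nabla\phi_i(x_i^k)-\nabla\phi_i(x_i^{k-1}).$$

Here $\lambda'$ is $\lambda^{k-1}=\lambda^k-\Delta\lambda^k$ or $\lambda^{k-\frac12}=\lambda^k+s\beta R^k$. Both equal $\mu^k+O(e_k)$, so

$$\xi_i^k:=-\nabla h_i(x_i^k)-A_i^\top\mu^k=O(e_k).$$

By minimality and (1.2), there is a constant $M$ such that

$$\begin{aligned}f_i(x_i)-f_i(x_i^k)&\ge h_i(x_i^k)-h_i(x_i)\ge\langle\xi_i^k+A_i^\top\mu^k,x_i-x_i^k\rangle-\tfrac M2\|x_i-x_i^k\|^2,\\ g(b-Ax)-g(b-Ax^k)&\ge-\langle A^\top\mu^k,x-x^k\rangle-\tfrac M2\|x-x^k\|^2.\end{aligned}$$

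Adding these $m+1$ inequalities proves (2.4). □

**Theorem 2.3** (Global convergence). *Let Assumption H hold, and suppose that $\{w^k\}$ has a cluster point. Then $\Delta w^k\to0$, and both $V_k$ and $F(x^k)$ converge to the finite number $V_*=\inf_{k\ge1}V_k$. Every cluster point $w^*$ is a critical point of $\mathcal L_\beta$ and satisfies*

$$0\in\partial F(x^*),\qquad\hat{\mathcal L}_\beta(w^*,y^*)=F(x^*)=V_*.$$

*Proof.* Fix a subsequence converging to $w^*$. Along it, lower semicontinuity gives $\liminf V_k\ge\mathcal L_\beta(w^*)>-\infty$. By Lemma 2.1, $V_k$ decreases to a finite limit $V_*$, and hence $e_k\to0$ and $\Delta w^k\to0$. Now (2.3) gives $F(x^k)\to V_*$, $Ax^*+y^*=b$ and $\lambda^*=\nabla g(y^*)$. In particular, $\hat{\mathcal L}_\beta(w^*,y^*)=F(x^*)$.

Passing to the limit in (2.4) along the subsequence, we obtain

$$F(x)+M\|x-x^*\|^2\ge V_*\qquad\text{for all }x.$$

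Lower semicontinuity gives $F(x^*)\le V_*$. Thus $F(x^*)=V_*$, and $x^*$ minimizes the left-hand side. Therefore $0\in\partial F(x^*)$, which is the remaining condition in (1.1). □

The other assertions of [8, Theorem 2.3] are immediate. Any bounded sequence approaches its cluster set, which is nonempty and compact. Since $\Delta y^k\to0$, the cluster points of $(w^k,y^{k-1})$ are exactly the points $(w^*,y^*)$.

**Theorem 2.4** (Strong convergence). *Let Assumption H hold, and let $w^*$ be a cluster point of $\{w^k\}$. Suppose that $F$ has the KL property at $x^*$, or that $\hat{\mathcal L}_\beta$ has it at $(w^*,y^*)$. Then*

$$\sum_{k=0}^\infty\|w^{k+1}-w^k\|<+\infty,$$

*and $w^k$ converges to the critical point $w^*$. In particular, under Assumption H, these conclusions hold whenever $\{w^k\}$ is bounded and $\hat{\mathcal L}_\beta$ is a KL function.*

*Proof.* **Step 1: reduction to $F$.** The map $J(x)=(x,\,b-Ax,\,\nabla g(b-Ax),\,b-Ax)$ is continuous, and $J(x^*)=(w^*,y^*)$. At $J(x)$, the smooth part of $\hat{\mathcal L}_\beta$ has gradient $(-A^\top\nabla g(b-Ax),0,0,0)$. Hence

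$$\hat{\mathcal L}_\beta(J(x))=F(x),\qquad\partial\hat{\mathcal L}_\beta(J(x))=\partial F(x)\times\{(0,0,0)\}.$$

So $J(x^*)\in\operatorname{dom}\partial\hat{\mathcal L}_\beta$, and the KL property there passes to $F$ at $x^*$ with the same $\varphi$. In either case, then, we have KL data $\epsilon,\eta,\varphi$ for $F$ at $x^*$.

**Step 2: a telescoping inequality.** Put $\Gamma_k=V_k-V_*$ and, for $k\ge3$,

$$S_k=\tfrac16(\Gamma_{k-2}+\Gamma_{k-1}+\Gamma_k),\qquad d_k=\sqrt{S_k-S_{k+1}},\qquad\psi(t)=\varphi(t)+2\sqrt t.$$

Then $S_k\downarrow0$, and Lemma 2.1 gives

$$6d_k^2=\Gamma_{k-2}-\Gamma_{k+1}\ge\delta\big(\|\Delta z^{k-1}\|^2+\|\Delta z^k\|^2+\|\Delta z^{k+1}\|^2\big).$$

Thus $e_k$ and $e_{k+1}$ are $O(d_k)$. Also $2S_k\le\Gamma_{k-2}\le\Gamma_k+6d_k^2$. By Lemmas 2.1 and 2.2, there is $C>0$ with

$$\|\Delta w^{k+1}\|\le Cd_k,\qquad\|\xi^k\|\le Cd_k,\qquad 2S_k\le F(x^k)-F(x^*)+C^2d_k^2.\tag{2.5}$$

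Choose $k_0\ge3$ so that $S_k<\eta$ and $F(x^k)-F(x^*)<\eta$ for all $k\ge k_0$. Let $k\ge k_0$ satisfy $\|w^k-w^*\|<\epsilon$. If $S_k>0$, we claim that

$$Cd_k\,\psi'(S_k)\ge1.\tag{2.6}$$

When $S_k\le C^2d_k^2$, this follows from $\psi'(t)\ge t^{-1/2}$. Otherwise (2.5) gives $F(x^k)-F(x^*)>S_k$. The KL inequality then applies at $x^k$, and since $\varphi'$ is nonincreasing, $1\le\varphi'(S_k)\|\xi^k\|\le Cd_k\psi'(S_k)$. This proves the claim.

By (2.5), (2.6) and the concavity of $\psi$,

$$\|\Delta w^{k+1}\|\le C^2\psi'(S_k)(S_k-S_{k+1})\le C^2\big(\psi(S_k)-\psi(S_{k+1})\big).\tag{2.7}$$

If $S_k=0$, then $d_k=0$, and the two outer terms of (2.7) both vanish.

**Step 3: convergence.** The nonnegative sequence

$$T_k=\min\{\|w^k-w^*\|,\epsilon\}+C^2\psi(S_k),\qquad k\ge k_0,$$

is nonincreasing. Indeed, if $\|w^k-w^*\|<\epsilon$, use (2.7) and the triangle inequality. If not, neither summand can increase.

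Since $w^*$ is a cluster point, a subsequence of $T_k$ tends to zero. Hence $T_k\to0$, and so $w^k\to w^*$. The bound (2.7) therefore holds for all large $k$, and summing it gives

$$\|w^k-w^*\|\le\sum_{i=k}^\infty\|w^{i+1}-w^i\|\le C^2\psi(S_k)<+\infty.\tag{2.8}$$

The limit is critical by Theorem 2.3. □

## 3 Convergence Rate

**Theorem 3.1** (Convergence rates of the potential and the sequence). *In Theorem 2.4, suppose that the KL property holds with exponent $\theta\in[0,1)$.*

*(i) If $\theta\le\frac12$, then $\Gamma_k=O(\tau^k)$ and $\|w^k-w^*\|=O(\tau^{k/2})$ for some $\tau\in(0,1)$.*

*(ii) If $\theta>\frac12$, then $\Gamma_k=O(k^{1/(1-2\theta)})$ and $\|w^k-w^*\|=O(k^{(1-\theta)/(1-2\theta)})$.*

*Proof.* We have $\Gamma_k\le2S_k$. If some $S_k$ vanishes, the claims follow from (2.8), so assume that none does. Put $\vartheta=\max\{\theta,\frac12\}$. Near zero, $\psi'(t)=O(t^{-\vartheta})$ and $\psi(t)=O(t^{1-\vartheta})$. By (2.6) and (2.8), there is $\alpha\in(0,1)$ such that, for large $k$,

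$$S_k-S_{k+1}\ge\alpha S_k^{2\vartheta},\qquad\|w^k-w^*\|=O(S_k^{1-\vartheta}).$$

If $\theta\le\frac12$, then $S_{k+1}\le(1-\alpha)S_k$, which proves (i). If $\theta>\frac12$, the convexity of $t^{1-2\theta}$ gives

$$S_{k+1}^{1-2\theta}-S_k^{1-2\theta}\ge(2\theta-1)S_k^{-2\theta}(S_k-S_{k+1})\ge(2\theta-1)\alpha.$$

Summing yields $S_k=O(k^{1/(1-2\theta)})$, which proves (ii). □

**Remark 3.2.** Theorems 3.1 and 3.3 of [8] assume an exponent $\theta$ for $\hat{\mathcal L}_\beta$, and they also assert finite termination when $\theta=0$. That case cannot occur. For a unit vector $v$ and $t>0$, the potential at $(w^*,y^*+tv)$ equals $V_*+\delta_0t^2$ and has the subgradient $(0,-2\delta_0tv,0,2\delta_0tv)$. Letting $t\downarrow0$ in the KL inequality forces $\theta\ge\frac12$.

The auxiliary inequality (3.1) of [8] also follows. For $\theta\ge\frac12$ and large $k$, the KL inequality for $F$ and Lemma 2.2 give $\Gamma_k=O(e_k^{1/\theta})$. Hence $\Gamma_k^{2\theta}=O(e_k^2)=O(\Gamma_{k-2}-\Gamma_k)$.

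## 4 A Numerical Counterexample

The sign error in [8] enters in the display after (2.24). There $\delta_0\|y^{k+1}-y^k\|^2$ is added on the left but subtracted on the right. The following example shows that the statement itself must be changed.

**Proposition 4.1.** *Replace $c_{m+1}^2+\ell^2$ by $c_{m+1}^2-\ell^2$ in Assumption H, as printed in [8]. For every $m\ge1$, there is an instance satisfying this assumption in which $\hat{\mathcal L}_\beta$ is a KL function and $\{w^k\}$ is bounded, but the sequence does not converge and has no feasible cluster point.*

*Proof.* Take scalar blocks with $A_i=1$, $b=0$ and $g=0$. Let $f_1$ be the indicator function of $\{-9,9\}$, and let $f_2,\dots,f_m$ be indicators of $\{0\}$. Choose

$$\beta=s=1,\qquad r=0,\qquad\phi_i(u)=u^2/8\ \ (i\le m),\qquad\phi_{m+1}(y)=y^2.$$

Then $\nu=0$, $\sigma_{m+1}=\ell=2$, and $\delta_i=\frac18$ for $1\le i\le m$. The number $L_g=1/(5(m+2))$ is a positive Lipschitz constant of $\nabla g$. The last printed condition holds because

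$$1-(m+2)\big[(L_g+2)^2-4\big]=1-\frac{L_g+4}5>0.$$

The potential is proper, lower semicontinuous and semialgebraic, and every such function is a KL function [3].

Omit the blocks fixed at zero, and start from $(x_1,y,\lambda)=(-9,1,4)$. Up to a constant, the objective of the first subproblem is

$$-4x_1+\tfrac12(x_1+1)^2+\tfrac18(x_1+9)^2.$$

It equals $54.5$ at $9$ and $68$ at $-9$, so $x_1^1=9$. The $y$-subproblem minimizes $-4y+\frac12(9+y)^2+(y-1)^2$, so $y^1=-1$. Finally, $\lambda^1=4-8=-4$.

Thus $w^1=-w^0$. By symmetry, $w^k=(-1)^kw^0$ and $|x_1^k+y^k|=8$ for all $k$. □

**Remark 4.2.** The printed condition does suffice if, in addition, $\gamma:=\sigma_{m+1}+\beta-L_g\ge4\delta_0$. The $y$-subproblem is then $\gamma$-strongly convex, so its update lowers $\mathcal L_\beta$ by a further $\frac\gamma2\|\Delta y^k\|^2\ge2\delta_0\|\Delta y^k\|^2$. Lemma 2.1 therefore holds with $\delta_{m+1}$ replaced by $\delta_{m+1}+2\delta_0$, which is the printed constant. The remaining proofs in Sections 2 and 3 are unchanged.

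## 5 Concluding Remarks

Under the corrected Assumption H, BPSADMM converges with finite length as soon as it has a cluster point at which the reduced objective has the KL property. The parameter inequalities are used only in Lemma 2.1. After that, the lower bound (2.4) settles the behavior at cluster points, and inequality (2.6) gives convergence and, when a KL exponent is available, the rates. We have kept the constants of [8] and do not claim that they are optimal.
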